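\documentclass{article}
\usepackage[a4paper, total={6in, 8.6in}]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Assump}{Assumption}[section]
\newtheorem{Cond}{Condition}[section]
\newtheorem{Theo}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Algor}{Algorithm}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\sig}{\sigma}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\ba}{\bm{a}}
\newcommand{\tX}{\tilde{X}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{A Sharp Lag Threshold for Unit Root Tests\\ under Moving Average Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Many unit root tests see a series of length $n$ only through its sample autocovariances up to lag $L$ and its first and last $L$ values. This paper finds how close to non-invertibility the noise can be before all such tests fail. The model has no deterministic terms and Gaussian MA(1) noise with coefficient $-\theta$; we assume $L\to\infty$, $L\log L=o(n)$, $n(1-\theta)\to\infty$, and a negligible initial value. The threshold is $1-\theta\asymp n^{-1/4}L^{-3/4}$. If $1-\theta$ is allowed to be of smaller order, every such test of level $\alpha$ has worst-case asymptotic power at most $5\alpha$ against every local alternative, however distant. If $1-\theta$ is of larger order, explicit tests attain the Gaussian power envelope. At the threshold we identify the limit experiment. The linear process bootstrap test of Zou and Politis, with its automatic bandwidth, already loses control of its size at $1-\theta\asymp n^{-1/4}$.
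\end{abstract}

\section{Introduction}
Negative Moving Average (MA) noise $V_t=\epsilon_t-\theta\epsilon_{t-1}$ distorts the size of the Phillips-Perron (PP) test and, to a lesser degree, of the Augmented Dickey-Fuller (ADF) test. Zou and Politis (2016) address this distortion with the Linear Process Bootstrap (LPB) of McMurry and Politis (2010), which is built on a banded estimate of the autocovariance matrix. They prove consistency for a fixed noise process. In their simulation with $\theta=0.5$ and $n=100$, the LPB test of nominal size $0.05$ still rejects a true null with frequency $0.188$. We ask how much could be gained from a better kernel, a better bandwidth rule, or a better statistic, as long as the method stays banded.

To this end we study all tests that use $L$ lags. In a Gaussian MA(1) model without deterministic terms, and under the growth and initial conditions in Condition \ref{cond}, everything depends on $\tau\approx(1-\theta)^2(nL^3/48)^{1/2}$. When $\tau$ has a finite limit, the $3L+1$ numbers available to the test carry asymptotically no more information than three explicit variables, and no test that is valid over the noise class attains the power envelope of Elliott, Rothenberg and Stock (1996) throughout the class. When $\tau\to0$, the worst-case local power of a level $\alpha$ test is at most $5\alpha$. When $\tau\to\infty$, tests based on the slope of the correlogram attain the envelope, also under non-Gaussian MA noise of bounded order. For the LPB test itself we give explicit bounds on the limiting size at $1-\theta\asymp n^{-1/4}$.

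Earlier work on nearly non-invertible noise mostly treats one statistic at a time. Pantula (1991) shows that classical tests break down at different rates of $\theta\to1$. Nabeya and Perron (1994) and Perron and Ng (1996) study the rate $1-\theta\asymp n^{-1/2}$, at which the autoregressive long-run variance estimator needs lags of order $n^{1/2}$ (Ng and Perron (2001)). The closest recent work is Wardak and Karmakar (2026). At the same rate, and with a linear trend, they show that the Gaussian envelope is the usual one, that the modified (M) tests fall short of it, and that the autoregressive estimator with lags of order $n^{1/2}$ is not ratio consistent. They leave feasible attainment aside. In our trend-free model, at that rate, the envelope is attainable exactly when $L/n^{1/3}\to\infty$. We know of no earlier lower bound for the whole class of $L$-lag unit root tests. The impossibility results of Faust (1996) and M\"uller (2008) are of another kind, since they concern classes so wide that the full sample does not help.

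Some of our tools are borrowed. The weights in our test, and the constant $48$ in its variance, are those of the multi-scale volatility estimator of Zhang (2006); see also the cubic kernel and the averaging of end values in Barndorff-Nielsen et al. (2008). The lower bound uses Gaussian integration by parts together with Stein's equation for asymptotic independence, an idea of Pimentel (2022) and Tudor (2023). Their bounds are in Wasserstein distance, whereas we need total variation in a dimension almost as large as $n$.

Section \ref{sec:model} sets out the model and the class of tests. Section \ref{sec:lower} gives the lower bound, Section \ref{sec:upper} the matching test, and Section \ref{sec:LPB} the size of the LPB test. All proofs are in the Appendix.

\section{Lag-Limited Unit Root Tests}\label{sec:model}
We observe $Y_1,\dots,Y_n$, where
\begin{equation}\label{eqn:model}
Y_t=X_t+U_t,\qquad X_t=\phi X_{t-1}+\sig\eta_t,\qquad \phi=1-c/n,\qquad 0<\sig\le1,
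\end{equation}
and test $H_0:c=0$ against $H_1:c>0$. Thus $Y_t=\phi Y_{t-1}+V_t$ with $V_t=\sig\eta_t+U_t-\phi U_{t-1}$. We write $E_{c,\sig}$ for the expectation in this model.

\begin{Assump}\label{assump:general}
The sequence $\{(\eta_t,U_t)\}_{t\in\mathbb Z}$, whose law may depend on $n$, is strictly stationary with mean zero and fourth moments bounded in $n$. The $\eta_t$ are i.i.d.\ with variance one. For a fixed known integer $q\ge1$, the variables with $t\le0$ are independent of those with $t\ge q$.
\end{Assump}
\begin{Assump}\label{assump:gauss}
$U_t=e_t$, and all the variables $\eta_t,e_t$ are independent $N(0,1)$. In this case $q=1$.
\end{Assump}

Under $H_0$, $\sig^2$ is the long-run variance of $V_t$. By the Beveridge-Nelson decomposition, Assumption \ref{assump:general} covers, up to scale, MA($q$) noise with i.i.d.\ innovations having four moments. Assumption \ref{assump:gauss} gives Gaussian noise $\epsilon_t-\theta\epsilon_{t-1}$ with $\sig^2=(1-\theta)^2/\theta$, so that $\sig\sim1-\theta$ as $\theta\to1$. The lower bounds use only this small model, and therefore apply to any model containing it.

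For $x\in\R^n$ let $C_h(x)=\sum_{t=1}^nx_tx_{t-h}$, with indices taken modulo $n$. An \emph{$L$-lag test} is a measurable function, with values in $[0,1]$, of
\begin{equation}\label{eqn:T}
T_L=\big(C_0(Y),\dots,C_L(Y);\ Y_1,\dots,Y_L;\ Y_{n-L+1},\dots,Y_n\big).
\end{equation}
Because it contains the end values, $T_L$ determines the ordinary lagged sums of products up to lag $L$, the least squares autoregressions of order at most $L$, and the autocovariances up to lag $L-1$ of the differences and of the Dickey-Fuller residuals. So the class contains the PP, ADF and M tests, with any kernel or information criterion that stays within these lags. It also contains their AR-sieve and LPB versions with Gaussian bootstrap innovations. Versions that resample residuals are covered only where they are asymptotically equivalent to these; Section \ref{sec:LPB} treats the resampling LPB directly. Tests that use all lags, such as that of Breitung (2002) or the exact likelihood ratio test, lie outside the class.

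We want tests that work for all $\sig\in[\sig_n,1]$, where $\sig_n$ is a given sequence.
\begin{Cond}\label{cond}
$L=L_n\to\infty$, $L\log L=o(n)$, and $n\sig_n\to\infty$. Either (a) $X_0=0$, or (b) $Y_0=0$, that is $X_0=-U_0$, and $n\sig_n^2\to\infty$.
\end{Cond}
Case (b) is the initial condition of Zou and Politis (2016). In both cases $X_0$ is negligible against $\sig_n\sqrt n$. Define
$$\tau_n=\sig_n^2\,(nL^3/48)^{1/2}.$$

Let $W$ be a standard Brownian motion, let $dJ_c=-cJ_c\,du+dW$ with $J_c(0)=0$, and let $Q_c=\int_0^1J_c^2$. Let $Z$ be $N(0,1)$ and independent of $W$. The law of $J_c$ has density
\begin{equation}\label{eqn:girsanov}
\exp\Big\{\frac c2-\frac c2x(1)^2-\frac{c^2}2\int_0^1x^2\Big\}
\end{equation}
with respect to that of $W$. Fix $\alpha\in(0,1)$ and let $z_\alpha(c)$ be the $\alpha$-quantile of $W(1)^2+cQ_0$. The Gaussian power envelope is $\bar\beta_\alpha(c)=P(J_c(1)^2+cQ_c<z_\alpha(c))$. It tends to one as $c\to\infty$.

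\section{Lower Bound}\label{sec:lower}
When $\sig L$ is small, the points $(h,C_h(Y))$, $1\le h\le L$, scatter around a straight line with errors of standard deviation $\sqrt n$. The height of the line is about $\sum X_t^2$, its slope is about $-(n\sig^2+X_n^2)/2$, and the end values give information on $X_n$. The first theorem says that $T_L$ contains nothing else. For $a>0$ let
$$\Lambda_{c,a}=\big(\sqrt a\,J_c(1),\ aQ_c,\ a\tau+Z\big).$$

\begin{Theo}\label{theo:experiment}
Suppose Assumption \ref{assump:gauss} and Condition \ref{cond} hold, $\tau_n\to\tau\in[0,\infty)$, and $\sig^2=a\sig_n^2$.
\begin{itemize}
\item[(i)] There are Markov kernels, not depending on $(c,a)$, that map the law of $\Lambda_{c,a}$ to a law whose total variation distance from that of $T_L$ tends to zero, for every $c\ge0$ and $a>0$.
\item[(ii)] If $\tau>0$, there are functions of $T_L$, not depending on $(c,a)$, that converge in law to $\Lambda_{c,a}$ for every $c\ge0$ and $a>0$.
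\end{itemize}
\end{Theo}

A test in the limit experiment has only the noisy measurement $a\tau+Z$ of the scale $a$. When $\tau=0$ it has none, and a small value of $aQ_c$ is no longer evidence against the unit root. This has the following consequences for power.

\begin{Theo}\label{theo:power}
Suppose Assumption \ref{assump:gauss} and Condition \ref{cond} hold, and $\tau_n\to\tau\in[0,\infty)$. Let $\psi_n$ be $L$-lag tests with $\limsup_n\sup_{\sig_n\le\sig\le1}E_{0,\sig}\psi_n\le\alpha$, and let
$$\beta(c)=\limsup_{n\to\infty}\ \inf_{\sig_n\le\sig\le1}E_{c,\sig}\psi_n.$$
\begin{itemize}
\item[(i)] $\beta(c)<\bar\beta_\alpha(c)$ for every $c>0$.
\item[(ii)] If $\tau=0$, then $\beta(c)\le5\alpha$ for every $c>0$, and $\limsup_{c\to\infty}\beta(c)\le\sqrt{3\pi}\,\alpha<3.1\alpha$.
\end{itemize}
\end{Theo}

\begin{Remark}
The conclusions persist if $L$ or $\sig_n$ is decreased, so bounded $L$ is covered as well. The bandwidth condition of Zou and Politis (2016) forces $L=O(n^{1/4})$. With that many lags, part (ii) applies as soon as $\sig_n=o(n^{-7/16})$. In case (b) of Condition \ref{cond}, bounded $\tau_n$ forces $L=o(n^{1/3})$, so larger $L$ is a matter for case (a). In case (a) with $\sig_n\asymp n^{-1/2}$, we have $\tau_n\asymp(L^3/n)^{1/2}$, and part (ii) applies to the whole classical ADF range $L=o(n^{1/3})$.
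\end{Remark}

\section{Correlogram Slope Unit Root Test}\label{sec:upper}
The threshold in Section \ref{sec:lower} is reached by fitting the line described there.

\begin{Algor}\emph{[Correlogram slope test against $\bar c>0$]}\label{algor:slope}\\
Step 1: compute $\hat A=n^{-1/2}L^{-1}\sum_{t=n-L+1}^nY_t$.\\
Step 2: over $h=q,\dots,L$, compute the mean $\bar C$ of $C_h(Y)$ and the slope $\hat m$ of the least squares line through the points $(h,C_h(Y))$.\\
Step 3: set $\hat Q=\bar C/n^2$ and $\hat\sig^2=-2\hat m/n-\hat A^2$.\\
Step 4: reject $H_0$ if $\hat A^2+\bar c\,\hat Q<z_\alpha(\bar c)\,\hat\sig^2$.
\end{Algor}

\begin{Theo}\label{theo:upper}
Suppose Assumption \ref{assump:general} and Condition \ref{cond} hold, and $\tau_n\to\infty$. For every $c\ge0$ and every sequence $\sig\in[\sig_n,1]$,
$$(\hat A/\sig,\ \hat Q/\sig^2,\ \hat\sig^2/\sig^2)\Rightarrow(J_c(1),\,Q_c,\,1).$$
Hence, uniformly in $\sig\in[\sig_n,1]$, the rejection probability of Algorithm \ref{algor:slope} tends to $\alpha$ at $c=0$ and to $\bar\beta_\alpha(\bar c)$ at $c=\bar c$.
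\end{Theo}

\begin{Remark}
Under Assumption \ref{assump:gauss} and Condition \ref{cond}, Theorems \ref{theo:power} and \ref{theo:upper}, the former applied along subsequences, show that $L$-lag tests of asymptotic level $\alpha$ can attain the envelope at a given $c>0$, uniformly on $[\sig_n,1]$, if and only if $\sig_n/(n^{-1/4}L^{-3/4})\to\infty$. In case (a), some admissible $L$ achieves this whenever $n\sig_n/(\log n)^{3/4}\to\infty$. In that range the loss of power in Theorem \ref{theo:power} is due entirely to the limit on lags.
\end{Remark}

\section{Linear Process Bootstrap Unit Root Test}\label{sec:LPB}
We now turn to the test of Zou and Politis (2016), with the trapezoid kernel and the bandwidth rule of Politis (2003), as they implement it. Let $c_0>0$ and $1\le K_n=o(\log n)$. A star denotes bootstrap quantities.

\begin{Algor}[Zou and Politis (2016)]\label{algor:LPB}\mbox{}\\
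Step 1: fit $Y_t=\hat\phi Y_{t-1}+\hat V_t$ by least squares and put $\hat\gamma(h)=n^{-1}\sum_{t>|h|}\hat V_t\hat V_{t-|h|}$.\\
Step 2: find the least $l\ge1$ with $|\hat\gamma(l+k)/\hat\gamma(0)|<c_0(\log n/n)^{1/2}$ for $1\le k\le K_n$.\\
Step 3: form the $n\times n$ Toeplitz matrix with lag $h$ entry $\min\{1,(2-|h|/l)_+\}\hat\gamma(h)$, raise any eigenvalue below $\hat\gamma(0)/n$ to that value, and take the lower Cholesky factor $\Gamma$.\\
Step 4: center the residuals to get $\check V$, and draw $\epsilon_1^*,\dots,\epsilon_n^*$ with replacement from the centered and standardized entries of $\hat\epsilon=\Gamma^{-1}\check V$.\\
Step 5: cumulate $V^*=\Gamma\epsilon^*$ into $Y^*$, and reject $H_0$ if $P^*(\hat\phi^*<\hat\phi)<\alpha$. The studentized version compares the $t$-statistics for $\phi=1$ instead.
\end{Algor}

\begin{Theo}\label{theo:LPB}
Suppose Assumption \ref{assump:gauss} holds with $c=0$, $Y_0=0$, and $\sig^2=\nu n^{-1/2}$ for a fixed $\nu>0$. Let $x_\alpha$ be the $\alpha$-quantile of $Q_0$, and let
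$$\Omega=\nu+\frac3{\nu Q_0}+\sqrt8\,Z,\qquad s_\alpha(\nu)=P(\nu Q_0<x_\alpha\Omega).$$
For both versions of Algorithm \ref{algor:LPB},
$$s_\alpha(\nu)\le\liminf_nP(\text{reject})\le\limsup_nP(\text{reject})\le s_\alpha(\nu)+P(\Omega\le0).$$
Both bounds tend to $1$ as $\nu\to0$, and to $\alpha$ as $\nu\to\infty$.
\end{Theo}

\begin{Remark}
The term $3/(\nu Q_0)$ comes from the least squares residuals, which inflate the estimated long-run variance. For PP tests this mechanism is known (Pantula (1991), Perron and Ng (1996)); the theorem shows that the bootstrap inherits it. The design $n=100$, $\theta=0.5$ corresponds to $\nu=5$. A rough evaluation with the approximation $P(Q_0\le x)\approx2\sqrt2\,\Phi(-1/(2\sqrt x))$ gives $s_{0.05}(5)\approx0.20$, close to the reported $0.188$. This comparison is an illustration only.
\end{Remark}

\section{Conclusion}
In the Gaussian MA(1) model and under Condition \ref{cond}, $L$ lags support efficient unit root testing exactly when $1-\theta$ is of larger order than $n^{-1/4}L^{-3/4}$. If it may be of smaller order, no choice of kernel, bandwidth or statistic within these lags combines level $\alpha$ with worst-case local power above $5\alpha$. The LPB test with automatic bandwidth breaks down at $n^{-1/4}$. With the $O(n^{1/4})$ lags that its theory allows, this boundary can be moved to $n^{-7/16}$ and no further. Models with deterministic terms are not treated here.

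\section{Appendix}
We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The distance $\dtv$ is applied to laws. Constants hidden in $\lesssim$ do not depend on $n$, $h$ or $t$. Except in the proof of Theorem \ref{theo:LPB}, Condition \ref{cond} is in force, $n>4L$, and $\liminf\sig/\sig_n>0$; thus $\|X_0\|_4=o(\sig\sqrt n)$.

Let $\Theta$ be the cyclic shift on $\R^n$ and $\Delta_h=I-\Theta^h$. Since $C_h(x)=|x|^2-|\Delta_hx|^2/2$,
\begin{equation}\label{eqn:split}
C_h(x+y)=C_h(y)+|x|^2+2x'y-\tfrac12|\Delta_hx|^2-(\Delta_hx)'\Delta_hy.
\end{equation}
Let $A_0=2^{-1/2}I$ and $A_h=(\Theta^h+\Theta^{-h})/2$ for $1\le h\le L$. Define $G:\R^n\to\R^{L+1}$ by $G_h(x)=n^{-1/2}(x'A_hx-\tr A_h)$. Then $G(x)$ is a standardized version of $(C_0(x),\dots,C_L(x))$. The \emph{end coordinates} are those with $t\le L$ or $t>n-L$. We prove the theorems first and the lemmas afterwards.

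\begin{proof}[Proof of Theorem \ref{theo:experiment}]
(i) Note that $L^2\sig^2=a\tau_n(48L/n)^{1/2}\to0$, and that $e=(e_1,\dots,e_n)'$ is independent of $(X_0,X)$. Let $\tX_t$ equal $X_0$ for $t\le L$, $X_n$ for $t>n-L$, and $X_t$ otherwise. By Lemma \ref{lemma:signal}, $\||\tX-X|\|_4\lesssim\sig L$. Conditioning on $(X_0,X)$ gives $\dtv(X+e,\tX+e)\le E|\tX-X|\to0$, so we may replace $Y$ by $\tX+e$. By the same lemma and $\|\Delta_h\|\le2$, for $h\le L$,
$$E|\Delta_h\tX|^2\lesssim nL\sig^2,\qquad|\Delta_h\tX|^2=h\{n\sig^2+(X_n-X_0)^2\}+\tilde r_h,\qquad\|\tilde r_h\|_2\lesssim\sig^2\sqrt{nL^3}.$$
Put $\iota=(2^{-1/2},1,\dots,1)'$, $\bm h=(0,1,\dots,L)'$ and $\Xi=|\tX|^2+2\tX'e$. By \eqref{eqn:split},
$$G(\tX+e)=G(e)+R(e)+n^{-1/2}\Xi\,\iota-\tfrac12n^{-1/2}\{n\sig^2+(X_n-X_0)^2\}\bm h,$$
where $R_0=0$ and $R_h(x)=-n^{-1/2}\{\tilde r_h/2+(\Delta_h\tX)'\Delta_hx\}$. We have $E|R(e)|^2\lesssim L^4\sig^4+L^2\sig^2\to0$.

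Write $(L/2)\iota-\bm h=\ell v$ with $|v|=1$ and $\ell>0$, so that $\ell^2\sim L^3/12$. Let $G^\perp=G-(v'G)v$. Condition on $(X_0,X)$ and apply Lemma \ref{lemma:noise} with $x_*=\tX$. The map $R$ is then affine, while $\Xi$ and the end coordinates of $\tX+e$ are functions of $\Pi e$. At a cost of $o(1)$ in total variation, part (i) of the lemma lets us delete $R(e)$, and part (ii) lets us replace $v'G(e)$ by an independent $Z$. The resulting statistic has end values $(X_0+e_t)_{t\le L}$ and $(X_n+e_t)_{t>n-L}$, and standardized autocovariances
$$G^\perp(e)+\big(Z+\tfrac12\ell\sqrt n\,\sig^2\big)v+n^{-1/2}\big(\Xi-\tfrac14nL\sig^2\big)\iota-\tfrac12n^{-1/2}(X_n-X_0)^2\bm h.$$
It is therefore a function, free of $(c,a)$, of $\omega=(X_0,e)$, of $Z+\ell\sqrt n\,\sig^2/2$, and of
\begin{equation}\label{eqn:Fn}
F_n=\Big(\frac{X_n}{\sig_n\sqrt n},\ \frac{\Xi-nL\sig^2/4}{n^2\sig_n^2}\Big).
\end{equation}
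Now $\ell\sqrt n\,\sig^2/2\to a\tau$, and $Z$ is independent of $(\omega,F_n)$. By Lemma \ref{lemma:tv}, these arguments are jointly within $o(1)$ in total variation of $(\omega,\Lambda_{c,a})$ with $\omega$ independent of $\Lambda_{c,a}$. The law of $\omega$ does not depend on $(c,a)$. The required kernel draws $\omega$ and applies the function above.

(ii) Take $(\hat A/\sig_n,\ \hat Q/\sig_n^2,\ \tau_n\hat\sig^2/\sig_n^2)$ and apply Lemma \ref{lemma:expansion}. With $w_0=0$, the noise term there is $N_n=-2n^{-1/2}w'G(e)$, and $2n^{-1/2}|w|\sim\sig_n^2/\tau_n$. It is independent of $X$, and $w'G(e)/|w|\Rightarrow N(0,1)$ by Lemma \ref{lemma:noise}(ii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:power}]
Fix $c>0$ and pass to a subsequence that attains $\beta(c)$. Composing $\psi_n$ with the kernels of Theorem \ref{theo:experiment} gives functions from $\R^3$ to $[0,1]$. A further subsequence of them converges weak-$*$ in $L^\infty(\R^3)$ to a test $\psi$. Every $\Lambda_{c,a}$ has a density by Lemma \ref{lemma:tv}, so
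\begin{equation}\label{eqn:limit test}
E\psi(\Lambda_{0,a})\le\alpha\quad\text{and}\quad E\psi(\Lambda_{c,a})\ge\beta(c)\qquad\text{for all }a\ge1.
\end{equation}

(i) Suppose $\beta(c)\ge\bar\beta_\alpha(c)$. By \eqref{eqn:girsanov} and the uniqueness part of the Neyman-Pearson lemma at $a=2$, $\psi(x)=1\{x_1^2+cx_2<2z_\alpha(c)\}$ almost surely under the law of $\Lambda_{0,2}$. By Lemma \ref{lemma:tv} this law is equivalent to that of $\Lambda_{0,1}$. Hence $E\psi(\Lambda_{0,1})=P(W(1)^2+cQ_0<2z_\alpha(c))>\alpha$, which contradicts \eqref{eqn:limit test}.

(ii) When $\tau=0$ the third coordinate is an independent randomization, and we integrate it out. Write $\psi$ as a function of $(x_1/\sqrt{x_2},\log x_2)$. At $a=e^s$ this pair equals $(\Upsilon_c,\log Q_c+s)$, where $\Upsilon_c=J_c(1)/\sqrt{Q_c}$. Let $\bar\psi_m(u)=m^{-1}\int_0^m\psi(u,y)\,dy$. Then, as $m\to\infty$,
$$\Big|\frac1m\int_0^mE\psi(\Upsilon_c,\log Q_c+s)\,ds-E\bar\psi_m(\Upsilon_c)\Big|\le E\min\{1,|\log Q_c|/m\}\to0,$$
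and the same holds at $c=0$. By \eqref{eqn:limit test}, $E\bar\psi_m(\Upsilon_0)\le\alpha+o(1)$ and $\beta(c)\le E\bar\psi_m(\Upsilon_c)+o(1)$. With $p_c$ the density of $\Upsilon_c$, it follows that $\beta(c)\le K\alpha+\int(p_c-Kp_0)_+$ for every $K>0$. Lemma \ref{lemma:density} gives both claims.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:upper}]
In Lemma \ref{lemma:expansion}, $N_n=O_p(\sig_n^2/\tau_n)=o_p(\sig^2)$. This gives the joint limit. The rejection probabilities converge because $J_c(1)^2+\bar cQ_c$ has a continuous law. The convergence is uniform because it holds along every sequence $\sig\in[\sig_n,1]$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:LPB}]
\emph{The sample.} Let $S=\sum_{t=1}^nY_{t-1}^2$. Since $Y_t=\sig\sum_{j\le t}\eta_j+e_t-e_0$, we have $S/(n\sig)^2\Rightarrow Q_0$, $\max_tY_t^2=O_p(\sqrt n)$ and $n^{-1}\sum V_t^2\to2$ in probability. Hence
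\begin{equation}\label{eqn:d}
d:=1-\hat\phi=\frac{\sum V_t^2-Y_n^2}{2S}=\frac nS(1+o_p(1))=O_p(n^{-1/2}).
\end{equation}
The residual variance $n^{-1}\sum V_t^2-d^2S/n$ tends to $2$, so the $t$-statistic is $-n(2S)^{-1/2}(1+o_p(1))$.

Let $\hat\gamma_V$ be defined like $\hat\gamma$, with $V$ in place of $\hat V$. Substituting $\hat V_t=V_t+dY_{t-1}$ and telescoping $Y_tY_{t-h}-Y_{t-1}Y_{t-h-1}$ gives
$$\hat\gamma(h)=(1-d)\hat\gamma_V(h)+\frac dnY_nY_{n-h}+\frac{d^2}n\sum_{t>h}Y_{t-1}Y_{t-h-1}.$$
The second term is $O_p(1/n)$ uniformly in $h$. The third is at most $d^2S/n=d(1+o_p(1))$ in absolute value, and equals $d(1+o_p(1))$ for $h=0,1$. For $h\ge2$, $E\hat\gamma_V(h)^2\lesssim1/n$. Therefore $\hat\gamma(0)\to2$ in probability and $\max_{2\le h\le K_n+1}|\hat\gamma(h)|=O_p((K_n/n)^{1/2})$, so Step 2 selects $l=1$ with probability tending to one. Let $\hat\omega^2=\hat\gamma(0)+2\hat\gamma(1)$, which may be negative. Expanding $V_t=\sig\eta_t+e_t-e_{t-1}$,
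$$\hat\omega^2=\sig^2+\frac2n\sum_{t=1}^ne_t(e_{t-1}-e_{t-2})+3d+o_p(n^{-1/2}).$$
The sum is independent of $\{\eta_t\}$ and asymptotically normal with variance $2n$. So
\begin{equation}\label{eqn:joint}
\big(S/(n\sig)^2,\ \sqrt n\,\hat\omega^2\big)\Rightarrow(Q_0,\Omega).
\end{equation}
Also, $|\check V|^2/n\to2$ in probability and $P(\max_t|\check V_t|\le\log n)\to1$.

\emph{The bootstrap.} Consider any sequence of samples along which $l=1$, $\hat\gamma(0)\to2$, $|\check V|^2/n\to2$, $\max_t|\check V_t|\le\log n$, and $\sqrt n\,\hat\omega^2$ has a positive finite limit. The matrix in Step 3 is tridiagonal with eigenvalues at least $\hat\omega^2>\hat\gamma(0)/n$, so none is raised. Write $\hat\gamma(0)=s^2(1+\vartheta^2)$ and $\hat\gamma(1)=-s^2\vartheta$, with $s>0$ and $0<\vartheta<1$. Then $s\to1$, $s(1-\vartheta)=\hat\omega$, and $\Gamma$ is bidiagonal with
$$\Gamma_{tt}=s\sqrt{g_t},\qquad\Gamma_{t+1,t}=-\frac{s\vartheta}{\sqrt{g_t}},\qquad g_t=\frac{1-\vartheta^{2t+2}}{1-\vartheta^{2t}}\in\Big[1,1+\frac1t\Big].$$
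In particular the $t$-th row sum of $\Gamma$, and for $t<n$ its $t$-th column sum, equal $\hat\omega+O(1/t)$.

From $|\hat\epsilon_t|\le|\check V_t|/s+\vartheta|\hat\epsilon_{t-1}|$ we get $\max_t|\hat\epsilon_t|\le(\log n)/\hat\omega=o(\sqrt n)$. Let $\bar\epsilon$ be the mean of the $\hat\epsilon_t$. Project $\check V=\bar\epsilon\,\Gamma\bm1+\Gamma(\hat\epsilon-\bar\epsilon\bm1)$ on the orthogonal complement of $\bm1$. Since $|\Gamma\bm1-\hat\omega\bm1|\lesssim1$ and $\|\Gamma\|\lesssim1$, this gives $|\check V|\lesssim|\bar\epsilon|+|\hat\epsilon-\bar\epsilon\bm1|$. So the empirical variance of $\hat\epsilon$ is bounded away from zero. The $\epsilon_t^*$ are thus i.i.d.\ with mean zero and variance one, and are bounded by $o(\sqrt n)$. They satisfy Lindeberg's condition, and $E^*\epsilon_1^{*4}=o(n)$.

By the column sums, $E^*(Y_t^*-\hat\omega\sum_{j\le t}\epsilon_j^*)^2\lesssim1$. As $n\hat\omega^2\to\infty$, Donsker's theorem gives $S^*/(n\hat\omega)^2\Rightarrow Q_0$, and $Y_n^{*2}/n\to0$ in $P^*$-probability. The variable $n^{-1}|V^*|^2$ has mean $\hat\gamma(0)$ and variance $\lesssim n^{-2}E^*\epsilon_1^{*4}\|\Gamma'\Gamma\|_F^2=o(1)$. Hence \eqref{eqn:d} and the formula for the $t$-statistic hold for the bootstrap series too.

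\emph{The decision.} Let $F$ be the distribution function of $Q_0$, which is continuous and strictly increasing on $(0,\infty)$. We have shown that, for every $\varepsilon>0$, on the event $\sqrt n\,\hat\omega^2>\varepsilon$ both bootstrap $p$-values equal $F(S/(n\hat\omega)^2)+o_p(1)$. By \eqref{eqn:joint},
$$P(\text{reject},\ \sqrt n\,\hat\omega^2>\varepsilon)\to P(\nu Q_0<x_\alpha\Omega,\ \Omega>\varepsilon).$$
Letting $\varepsilon\to0$ gives the two bounds. Finally, almost surely $\Omega\to\infty$ as $\nu\to0$, and $\Omega/\nu\to1$ as $\nu\to\infty$.
\end{proof}

\begin{Lemma}\label{lemma:variance}
Suppose Assumption \ref{assump:general} holds, and let each of $\zeta,\tilde\zeta$ be $\eta$ or $U$. For every vector $b$ and matrix $K$, $\Var(\sum b_t\zeta_t)\lesssim|b|^2$ and $\Var(\sum K_{st}\zeta_s\tilde\zeta_t)\lesssim\|K\|_F^2$.
\end{Lemma}
\begin{proof}[Proof of Lemma \ref{lemma:variance}]
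The first bound holds because the covariance matrix is banded with bounded entries. The covariance of $\zeta_s\tilde\zeta_t$ and $\zeta_{s'}\tilde\zeta_{t'}$ is bounded. It is the sum of two products of covariances and a fourth cumulant, and the cumulant vanishes unless all four indices are within $3q$ of each other. So for each $(s,t)$ it is nonzero for only boundedly many $(s',t')$. Now use $2|K_{st}K_{s't'}|\le K_{st}^2+K_{s't'}^2$.
\end{proof}

\begin{Lemma}\label{lemma:signal}
Under Assumption \ref{assump:general}, $\|X_t-X_s\|_4\lesssim\sig\sqrt{t-s}$ for $0\le s\le t\le n$. For $h\le L$, $\||\Delta_hX|\|_4\lesssim\sig\sqrt{nh}$ and
$$|\Delta_hX|^2=h\{n\sig^2+(X_n-X_0)^2\}+r_h,\qquad\|r_h\|_2\lesssim\sig^2\sqrt{nh^3}.$$
\end{Lemma}
\begin{proof}[Proof of Lemma \ref{lemma:signal}]
We have $\|X_t\|_4\lesssim\sig\sqrt n$ and $X_t-X_s=\sig\sum_{s<j\le t}\eta_j-(c/n)\sum_{s\le j<t}X_j$. The last term has $L^4$ norm $\lesssim\sig(t-s)/\sqrt n$. This gives the first bound, and the second follows by Minkowski's inequality.

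It also shows that $\sum_{t>h}(X_t-X_{t-h})^2$ differs from $\sig^2\sum_{t>h}(\eta_{t-h+1}+\dots+\eta_t)^2$ by $O(\sig^2\sqrt{nh^3})$ in $L^2$. The latter has mean $(n-h)h\sig^2$. Its matrix has at most $2nh$ nonzero entries, each at most $h\sig^2$, so by Lemma \ref{lemma:variance} its variance is $\lesssim nh^3\sig^4$. Each of the remaining $h$ coordinates of $\Delta_hX$ is $X_0-X_n+O(\sig\sqrt h)$ in $L^4$, so its square is $(X_n-X_0)^2+O(\sig^2\sqrt{nh})$ in $L^2$.
\end{proof}

The next lemma is the core of the lower bound. It makes no normal approximation to the whole vector $G(e)$, which is why $L$ can be almost as large as $n$.

\begin{Lemma}\label{lemma:noise}
Let $e\sim N(0,I_n)$. There are $\varepsilon_n\to0$ and an absolute constant $K$ with the following property. For any $x_*\in\R^n$, let $\Pi$ be the orthogonal projection on the span of $x_*$ and the $2L$ end coordinate vectors.
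\begin{itemize}
\item[(i)] For every affine map $R:\R^n\to\R^{L+1}$,
$$\dtv\big((\Pi e,\,G(e)+R(e)),\ (\Pi e,\,G(e))\big)\le\varepsilon_n+K(E|R(e)|^2)^{1/2}.$$
\item[(ii)] For every unit vector $v$, with $G^\perp=G-(v'G)v$ and $Z\sim N(0,1)$ independent of $e$,
$$\dtv\big((\Pi e,\,G^\perp(e),\,v'G(e)),\ (\Pi e,\,G^\perp(e),\,Z)\big)\le\varepsilon_n.$$
\end{itemize}
\end{Lemma}
\begin{proof}[Proof of Lemma \ref{lemma:noise}]
We may assume that $n$ is large. For $\ba\in\R^{L+1}$ let $A(\ba)=\sum a_hA_h$. Every row of $A(\ba)$ has squared norm $|\ba|^2/2$, and $\|A(\ba)\|\le\sqrt{L+1}\,|\ba|$. Let $M(x)$ be the $n\times(L+1)$ matrix with columns $\nabla G_h(x)$, so that $M(x)\ba=2n^{-1/2}A(\ba)x$. Put
$$\lambda=2\{(L+1)/n\}^{1/2},\qquad\delta=(L\log L/n)^{1/4},\qquad\text{so that }\lambda\lesssim\delta^2\to0.$$
Then $\|M(x)\|\le\lambda|x|$, and
\begin{equation}\label{eqn:frob}
\|y\mapsto M(y)\ba\|_F=\sqrt2\,|\ba|,\qquad\|y\mapsto M(y)'z\|_F\le\lambda|z|,\qquad M(x)'M(y)=M(y)'M(x).
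\end{equation}
The last identity holds because the $A_h$ are symmetric and commute.

\emph{Step 1: the gradients are nearly orthogonal.} Let $\rho(x)=\|M(x)'M(x)-2I\|+\|\Pi M(x)\|$. We show that $\rho(e)=O_p(\delta^2)$ uniformly in $x_*$. Let $p(u)=2^{-1/2}a_0+\sum_{h\ge1}a_h\cos hu$ and $\hat f(u)=n^{-1}\sum_{|j|\le2L}C_{|j|}(e)\cos ju$. Then
$$|M(e)\ba|^2=\frac2\pi\int_{-\pi}^\pi p^2\hat f,\qquad2|\ba|^2=\frac2\pi\int_{-\pi}^\pi p^2,$$
so $\|M(e)'M(e)-2I\|\le2\sup|\hat f-1|$. Each $\hat f(u)$ is a quadratic form $e'\Psi e$ with $\tr\Psi=1$, and with $\|\Psi\|_F^2$ and $\|\Psi\|$ at most $(4L+1)/n$. By the Hanson-Wright inequality (Rudelson and Vershynin (2013)), $|e'\Psi e-\tr\Psi|\lesssim\|\Psi\|_F\sqrt s+\|\Psi\|s$ with probability at least $1-2\exp(-s)$. By Bernstein's inequality, the supremum of a trigonometric polynomial of degree $O(L)$ is at most twice its maximum on a grid of $O(L)$ points. A union bound gives $\sup|\hat f-1|=O_p(\delta^2)$.

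Next write $\Pi=\Pi_0+z_*z_*'$, where $\Pi_0$ projects on the end coordinates and $|z_*|\le1$. By \eqref{eqn:frob}, $E|M(e)'z_*|^2\le\lambda^2$. The vector $\Pi_0A(\ba)e$ is part of a convolution that involves only $4L$ cyclically consecutive entries of $e$, say $\tilde e_1,\dots,\tilde e_{4L}$. By Parseval's identity,
$$\|\Pi_0M(e)\|\le2n^{-1/2}\sup_u\Big|\sum_j\tilde e_j\exp(iju)\Big|.$$
This is $O_p(\delta^2)$ by the Gaussian tail bound and the same grid argument.

Define $\chi=\min\{1,(2-\rho/\delta)_+\}$. Then $P(\chi(e)<1)\to0$ uniformly in $x_*$. The set $\{\rho\le2\delta\}$ is compact, since the first column of $M(x)$ is a multiple of $x$. On it $\|M\|\le2$, so $|\nabla\chi|\le5\lambda/\delta\lesssim\delta$ almost everywhere.

For a Lipschitz vector field $\xi$ on $\R^n$ let $\dv\xi=x'\xi-\tr D\xi$ be its Gaussian divergence. With all functions evaluated at $e$, and $f$ smooth with polynomially bounded gradient, we have (Nualart (2006), Section 1.3)
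\begin{equation}\label{eqn:ibp}
E(\xi'\nabla f)=E(f\dv\xi),\qquad E(\dv\xi)^2\le E|\xi|^2+E\|D\xi\|_F^2.
\end{equation}

\emph{Step 2: proof of (i).} Write $R(x)=r+B'x$, so that $E|R(e)|^2=|r|^2+\|B\|_F^2$. We may assume $\|B\|_F\le1/4$. For $s\in[0,1]$ define
$$H(x)=(I-\Pi)(M(x)+sB),\qquad\ba(x)=(H'H)^{-1}R(x),\qquad\xi=\chi H\ba,$$
with $\xi=0$ where $\chi=0$. On $\{\rho\le2\delta\}$ the singular values of $H$ lie in $[1,2]$. So $\xi$ is Lipschitz, and $|\ba|$ and $|H\ba|$ are at most $|R|$ there. By construction $\Pi\xi=0$ and $(M+sB)'\xi=\chi R$. In words, the field leaves $\Pi x$ fixed and moves $G+sR$ with velocity $\chi R$. Differentiation in the direction $y$ gives
\begin{equation}\label{eqn:derivative}
D(H\ba)[y]=(I-\Pi)M(y)\ba+H(H'H)^{-1}\{B'y-M(y)'H\ba-H'M(y)\ba\}.
\end{equation}
By \eqref{eqn:frob}, $|\xi|+\|D\xi\|_F\lesssim|R|+\|B\|_F$. For smooth compactly supported $\psi$ with values in $[0,1]$, \eqref{eqn:ibp} now gives
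$$\Big|\frac d{ds}E\{\chi\,\psi(\Pi e,G+sR)\}\Big|=\big|E\{\psi(\Pi e,G+sR)\dv\xi\}\big|\lesssim(E|R(e)|^2)^{1/2}.$$
Integrate over $s$, and remove $\chi$ at a cost of at most $P(\chi<1)$. Such $\psi$ determine the total variation distance, so (i) follows.

\emph{Step 3: proof of (ii).} Use the same field $\xi$ with $B=0$ and $R\equiv v$, and compare it with $\xi_0(x)=M(x)v/2$, for which $\dv\xi_0=v'G$. On $\{\chi=1\}$ we have $\|H'H-2I\|\lesssim\delta$, and hence $|\ba-v/2|\lesssim\delta$ and $|\xi-\xi_0|\lesssim\delta$. We claim that $\|D\xi-D\xi_0\|_F\lesssim\delta$ there too. First,
$$(I-\Pi)M(y)\ba-M(y)v/2=(I-\Pi)M(y)(\ba-v/2)-n^{-1/2}\Pi A(v)y,$$
and $\|\Pi A(v)\|_F^2\le L+(L+1)$, so this map of $y$ has Frobenius norm $\lesssim\delta$. Second, by the last identity in \eqref{eqn:frob}, the braces in \eqref{eqn:derivative} equal
$$-M(y)'H\ba-M(y)'M(x)\ba+(\Pi M(x))'M(y)\ba,$$
which has Frobenius norm $\lesssim\lambda+\delta$. This proves the claim. On $\{\chi<1\}$, the quantities $|\xi|$, $\|D\xi\|_F$ and $\|D\xi_0\|_F$ are bounded, and $E|\xi_0|^4\le3/4$. By \eqref{eqn:ibp} applied to $\xi-\xi_0$,
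\begin{equation}\label{eqn:score}
E(\dv\xi-v'G)^2\to0\qquad\text{uniformly in }x_*\text{ and }v.
\end{equation}

Let $\psi(\bm y,z)$ be smooth and compactly supported with values in $[0,1]$. Stein's equation $\partial_zf-zf=\psi(\bm y,z)-E\psi(\bm y,Z)$ has a smooth solution with bounded gradient, $|f|\le\sqrt{\pi/2}$ and $|\partial_zf|\le2$ (Nourdin and Peccati (2012), Section 3.3, applied for each $\bm y$). Evaluate it at $\bm y=(\Pi e,G^\perp)$ and $z=v'G$. The field $\xi$ leaves $\bm y$ fixed and moves $z$ with velocity $\chi$, so $E(\chi\,\partial_zf)=E(f\dv\xi)$. Therefore
$$|E\psi(\bm y,v'G)-E\psi(\bm y,Z)|\le2P(\chi<1)+\sqrt{\pi/2}\;E|\dv\xi-v'G|,$$
and (ii) follows from \eqref{eqn:score}.
\end{proof}

\begin{Lemma}\label{lemma:tv}
The law of $(J_c(1),Q_c)$ is equivalent to Lebesgue measure on $\R\times(0,\infty)$. In the setting of Theorem \ref{theo:experiment}, let $F_n$ be given by \eqref{eqn:Fn}, and let $F=(\sqrt aJ_c(1),aQ_c)$ be independent of $\omega$. Then $\dtv((\omega,F_n),(\omega,F))\to0$.
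\end{Lemma}
\begin{proof}[Proof of Lemma \ref{lemma:tv}]
We condition on all but finitely many Gaussian coordinates, as in Davydov, Lifshits and Smorodina (1998). By \eqref{eqn:girsanov} it suffices to prove the first claim for $c=0$. Given $W(1)$, write $W(u)$ as a Gaussian multiple of $u(1-u)$ plus an independent remainder. Given the remainder, $Q_0$ is a strictly convex quadratic in that multiple, so its law is equivalent to Lebesgue measure above its minimum. Since $P(Q_0<\varepsilon\mid W(1))>0$ for every $\varepsilon>0$, the minimum is arbitrarily small with positive probability. The claim follows.

For the second claim, take $\eta_t=\sqrt n\{W(t/n)-W((t-1)/n)\}$. Let $f_1(u)=u$, $f_2(u)=u(1-u)$ and $k_i(u)=f_i(u)+c\int_0^uf_i$. Write $W=W^\circ+\zeta_1k_1+\zeta_2k_2$, where $\zeta=(\zeta_1,\zeta_2)$ is nondegenerate Gaussian and independent of $W^\circ$. Then $J_c$ is a function of $W^\circ$ plus $\zeta_1f_1+\zeta_2f_2$. Given $(\omega,W^\circ)$, both $F_n$ and $F$ are polynomials in $\zeta$ of degree at most two.

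Fix a value of $\zeta$. Summation by parts, the continuity of the path, $X_0=o_p(\sig\sqrt n)$ and $L=o(n)$ show that $\max_t|\tX_t/(\sig\sqrt n)-J_c(t/n)|\to0$ in probability. Moreover $\tX'e=O_p(n\sig)=o_p(n^2\sig^2)$. So $F_n(\zeta)\to F(\zeta)$ in probability. Hence the coefficients of the polynomials converge in probability, and almost surely along a further subsequence of any subsequence.

The Jacobian of $F$ is $2a^{3/2}\int_0^1J_cf_2$, which vanishes only on a line in the $\zeta$-plane. On a small disc around any point off this line, $F_n$ is eventually a diffeomorphism and $F_n\to F$ in $C^1$. By the change of variables formula and Scheff\'e's lemma, the images of the law of $\zeta$ restricted to the disc converge in total variation. Finitely many disjoint such discs carry all but an arbitrarily small part of the mass. So the conditional total variation distance tends to zero in probability, and bounded convergence finishes the proof.
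\end{proof}

\begin{Lemma}\label{lemma:density}
The density $p_c$ of $\Upsilon_c=J_c(1)/\sqrt{Q_c}$ satisfies $p_c\le5p_0$ for all $c\ge0$, and $\int(p_c-\sqrt{3\pi}\,p_0)_+\to0$ as $c\to\infty$.
\end{Lemma}
\begin{proof}[Proof of Lemma \ref{lemma:density}]
In this proof $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2[0,1]$, and $p_\infty$ is the standard normal density. For $b>0$ let $g_b(t)=\sinh(bt)/\sinh b$. Then $J_b=J_b(1)g_b+B$, where $J_b(1)$ has variance $e^{-b}\sinh(b)/b$, and $B$ is an independent centered Gaussian bridge with covariance eigenvalues $(b^2+\pi^2j^2)^{-1}$, $j\ge1$. Put $x_w=wg_b+B$. By \eqref{eqn:girsanov}, for every functional $\Psi\ge0$,
\begin{equation}\label{eqn:mehler}
E\Psi(J_c)=\Big(\frac{be^c}{2\pi\sinh b}\Big)^{1/2}E\int_\R\Psi(x_w)\exp\Big\{\frac{(b^2-c^2)\|x_w\|^2-(b\coth b+c)w^2}2\Big\}dw.
\end{equation}

By symmetry it suffices to consider $u>0$. Choose $b>c$ with $b^2-c^2=u^2(b\coth b+c)$, and put $k=u^2\|g_b\|^2$. Then $u^2\le b-c$ and $u^2\le b\tanh b$, and
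\begin{equation}\label{eqn:k}
k\le b\tanh b\,\|g_b\|^2=\frac12\Big(1-\frac{2b}{\sinh2b}\Big)<\frac12.
\end{equation}
The equation $w=u\|x_w\|$ thus has exactly one positive root $w(u)$. With $y=u\langle g_b,B\rangle$ and $D=y^2+(1-k)\|B\|^2$, and holding $b$ fixed in the derivative,
$$w(u)=\frac{u(y+\sqrt D)}{1-k},\qquad w'(u)=\frac{(y+\sqrt D)^2}{(1-k)^2\sqrt D}.$$
For $u_1$ slightly larger than $u$, the event $u<\Upsilon_c\le u_1$ corresponds in \eqref{eqn:mehler} to $w(u)<w\le w(u_1)$. On this interval the exponent is nonpositive, and it vanishes at $w(u)$. Let $u_1\downarrow u$, and use dominated convergence and the symmetry of $B$. This gives
$$p_c(u)=\Big(\frac{be^c}{2\pi\sinh b}\Big)^{1/2}\frac1{(1-k)^2}\,E\,\frac{D+y^2}{\sqrt D}.$$
The last fraction increases with $y^2\in[0,k\|B\|^2]$, so it lies between $\sqrt{1-k}\,\|B\|$ and $(1+k)\|B\|$.

Jensen's inequality, applied for the lower bound to the absolute values of the eigen-coordinates of $B$, gives $(2/\pi)E\|B\|^2\le(E\|B\|)^2\le E\|B\|^2$. With $x=\tanh b$, the power series of $\operatorname{artanh}$ gives $x/(1-x^2/3)\le b\le x/(1-x^2)$, that is, $x/3\le\coth b-1/b\le x$. Hence
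$$\frac1{6\cosh b}\le\frac b{\sinh b}E\|B\|^2=\frac{\coth b-1/b}{2\sinh b}\le e^{-b}.$$
Using $u^2\le b-c$ we obtain
\begin{equation}\label{eqn:upper}
p_c(u)\le(1+k)(1-k)^{-2}p_\infty(u).
\end{equation}

Let $b_0$ and $k_0$ be the values of $b$ and $k$ for $c=0$, and now let $x=\tanh b_0$. Then $u^2=b_0x$, and by \eqref{eqn:k}, $2k_0=1-b_0(1-x^2)/x\le x^2$. Therefore
$$u^2-\log\cosh b_0=\int_0^x\operatorname{artanh}s\,ds\ge\frac{x^2}2+\frac{x^4}{12}\ge k_0+\frac{k_0^2}3,$$
and the lower bounds above give
\begin{equation}\label{eqn:lower}
p_0(u)\ge(3\pi)^{-1/2}(1-k_0)^{-3/2}e^{k_0/2+k_0^2/6}\,p_\infty(u).
\end{equation}
Since $b\tanh b\ge u^2$ we have $b\ge b_0$. As $g_b(t)$ decreases in $b$, it follows that $k\le k_0<1/2$. So
$$\frac{p_c(u)}{p_0(u)}\le\sqrt{3\pi}\,\frac{1+k_0}{\sqrt{1-k_0}}\,e^{-k_0/2-k_0^2/6}\le\sqrt{3\pi}\,\frac3{\sqrt2}\,e^{-7/24}<4.9,$$
because the middle expression increases on $[0,1/2]$. Finally $k\le u^2/(2b)\le u^2/(2c)$. By \eqref{eqn:upper} and dominated convergence, $\int(p_c-p_\infty)_+\to0$ as $c\to\infty$, and $p_\infty\le\sqrt{3\pi}\,p_0$ by \eqref{eqn:lower}.
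\end{proof}

\begin{Lemma}\label{lemma:expansion}
Suppose Assumption \ref{assump:general} holds and $\liminf\tau_n>0$. Write $\hat m=\sum_{h=q}^Lw_hC_h(Y)$ and $N_n=-2n^{-1}\sum_{h=q}^Lw_hC_h(U)$. Then $|w|^2\sim12/L^3$, $N_n=O_p((nL^3)^{-1/2})$, and
$$\Big(\frac{\hat A}\sig,\ \frac{\hat Q}{\sig^2},\ \frac{\hat\sig^2-N_n}{\sig^2}\Big)=\Big(\frac{X_n}{\sig\sqrt n},\ \frac{|X|^2}{n^2\sig^2},\ 1\Big)+o_p(1)\Rightarrow(J_c(1),Q_c,1).$$
\end{Lemma}
\begin{proof}[Proof of Lemma \ref{lemma:expansion}]
The weights are $w_h=(h-\bar h)/\sum_j(j-\bar h)^2$, where $\bar h=(q+L)/2$. So $\sum w_h=0$, $\sum hw_h=1$, $\sum|w_h|\lesssim1/L$ and $|w|^2\sim12/L^3$. Note that $nL\sig^2\gtrsim\tau_n\sqrt{n/L}\to\infty$. By Lemmas \ref{lemma:variance} and \ref{lemma:signal},
$$\sqrt n\,\hat A=X_n+O_p(\sig\sqrt L+L^{-1/2})=X_n+o_p(\sig\sqrt n).$$

We next treat the cross term $B_h(X)=2X'U-(\Delta_hX)'\Delta_hU=\sum_tU_t(X_{t-h}+X_{t+h})$ of \eqref{eqn:split}. Write $X=X^\circ+X_0\bm f$ with $f_t=\phi^t$. For all $s$ and $t$, $|E(U_tX_s^\circ)|\lesssim\sig$. If $q\le h\le L$ and $L+q\le t\le n-L$, then $E(U_tX_{t-h}^\circ)=0$ and $E(U_tX_{t+h}^\circ)=\sig\mu+O(\sig L/n)$, where $\mu=\sum_{|j|<q}E(U_0\eta_j)$ is bounded. Thus $EB_h(X^\circ)=n\sig\mu+O(\sig L)$. By Lemmas \ref{lemma:variance} and \ref{lemma:signal},
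$$\Var(X^{\circ\prime}U)\lesssim E|X^\circ|^2\lesssim n^2\sig^2,\qquad\Var((\Delta_hX^\circ)'\Delta_hU)\lesssim E|\Delta_hX^\circ|^2\lesssim nL\sig^2.$$
Since $|\Delta_h\bm f|^2\lesssim L$, the Cauchy-Schwarz inequality gives $E|X_0(\Delta_h\bm f)'\Delta_hU|\lesssim\sig\sqrt{nL}$, and likewise $E|X_0\bm f'U|\lesssim n\sig$. Let $B=2X'U-2E(X^{\circ\prime}U)+n\sig\mu$, which does not depend on $h$. We conclude that $E|B|\lesssim n\sig$ and $E|B_h(X)-B|\lesssim\sig\sqrt{nL}$.

By \eqref{eqn:split} and Lemma \ref{lemma:signal}, for $q\le h\le L$,
$$C_h(Y)=C_h(U)+|X|^2+B-\tfrac h2\{n\sig^2+(X_n-X_0)^2\}+\varepsilon_h,$$
where $E|\varepsilon_h|\lesssim\sig^2\sqrt{nL^3}+\sig\sqrt{nL}=o(nL\sig^2)$. Applying the weights gives
$$-2\hat m/n=\sig^2+(X_n-X_0)^2/n+N_n+o_p(\sig^2),$$
and subtracting $\hat A^2$ gives the expansion of $\hat\sig^2$. For $q\le h\le L$ we have $EC_h(U)=0$. By Lemma \ref{lemma:variance}, $EN_n^2\lesssim|w|^2/n$, and the mean of the $C_h(U)$ is $O_p(\sqrt{n/L})=o_p(n^2\sig^2)$. Averaging over $h$ therefore gives $\bar C=|X|^2+o_p(n^2\sig^2)$. The convergence in law follows from Donsker's theorem for $\{\eta_t\}$, whose fourth moments are bounded, and summation by parts.
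\end{proof}

\end{document}
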